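# Optimal Generalization Bounds for Noisy Federated Averaging Using Cascades of Additive Noise Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gao, and Calmon proved that, in federated averaging with local differentially private SGD, each client's generalization gap is $O(1/n)$ in its sample size $n$. Their constant is exponential in the number of clients $C$. We determine the optimal exponent under full participation, allowing arbitrary dimension and arbitrary bounded updates. With $M$ local steps and identically distributed clients, the best constant is $\exp(\Theta(C^{1/M}))$. With arbitrary heterogeneity and $M\ge2$, it is $\exp(\Theta(\sqrt C))$. One formula covers every intermediate number of client distributions. The same exponent is, up to constants, the largest amount of information that the global model can retain about the data over any number of epochs. This gives matching generalization bounds under data reuse.

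## 1 Introduction

In federated learning, $C$ clients seek a parameter $w\in\mathcal W\subset\mathbb R^d$ with small population risks $L_{\mu_l}(w)=\mathbb E_{Z\sim\mu_l}\ell(w,Z)$. Client $l$ holds a data set $S_l$ of $n$ points drawn from $\mu_l$, with empirical risk $L_{S_l}$. All points of $S=(S_1,\dots,S_C)$ are independent.

We study federated averaging with local differentially private SGD (DP-SGD), as formulated in Section 5.2 of Wang et al. (2022), with every client taking part in every round. The initialization $W_0\in\mathcal W$ is independent of $S$. In round $t$, client $l$ sets $X^l_0=W_{t-1}$ and computes, for $j=1,\dots,M$,

$$
U^l_j=X^l_{j-1}-\frac{\eta}{b}\sum_{z\in\mathcal B^l_{t,j}}g(X^l_{j-1},z),\qquad
V^l_j=U^l_j+\eta N^l_{t,j},\qquad
X^l_j=\mathsf{Proj}_{\mathcal W}(V^l_j). \tag{1}
$$

Here the $N^l_{t,j}$ are independent standard Gaussian vectors and $\mathcal B^l_{t,j}$ is a mini-batch of size $b$. The server then sets $W_t=\frac1C\sum_lX^l_M$.

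We take $n=MbT_0$ and divide each data set into $T_0$ blocks of $M$ mini-batches. The rounds visit the blocks cyclically for $E$ epochs, so there are $T=ET_0$ rounds. We want the worst-case size of

$$
\mathsf{gen}_k=\mathbb E\big[L_{\mu_k}(W_T)-L_{S_k}(W_T)\big]
\qquad\text{and}\qquad
\overline{\mathsf{gen}}=\frac1C\sum_{k=1}^C\mathsf{gen}_k .
$$

Suppose that $\ell\in[0,1]$, $\|g\|\le K$, and $\mathcal W$ has diameter $D$. For one epoch, Wang et al. discount each data point by a factor $q$ for every later local step. Summing their bound gives

$$
\mathsf{gen}_k\le\frac{K}{(1-q)\,n},\qquad
1-q=2\bar\Phi\Big(\frac{\sqrt C\,(D+2\eta K)}{2\eta}\Big)=e^{-\Theta(C)}, \tag{2}
$$

where $\bar\Phi$ is the Gaussian tail function. The guarantee deteriorates as clients are added, although averaging dilutes each client's contribution.

We show that a superpolynomial deterioration is real, and that its rate differs from (2) whenever $M\ge2$. Suppose that at most $H$ of the $\mu_l$ are distinct, and define

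$$
\kappa=\begin{cases}C,&M=1,\\[2pt] C^{1/M}\min\{H,\sqrt C\}^{1-2/M},&M\ge2.\end{cases} \tag{3}
$$

For fixed $D/\eta,K,M,b$, the optimal constant in (2) is $e^{\Theta(\kappa)}$. When data are reused, the worst-case value of $\overline{\mathsf{gen}}$ is $\Theta(\sqrt{\kappa/(Cn)})$, for $n$ between a constant and $e^{\Theta(\kappa)}$. Thus the global model generalizes like a model with $\kappa$ parameters, whatever its dimension.

| | $M=1$ | $M\ge2$, arbitrary clients | $M\ge2$, identical clients |
|---|---|---|---|
| Constant in (2) | $e^{\Theta(C)}$ | $e^{\Theta(C)}$ | $e^{\Theta(C)}$ |
| Optimal constant | $e^{\Theta(C)}$ | $e^{\Theta(\sqrt C)}$ | $e^{\Theta(C^{1/M})}$ |
| Order of worst-case $\sqrt n\,\overline{\mathsf{gen}}$ with reuse | $1$ | $C^{-1/4}$ | $C^{-(M-1)/(2M)}$ |

A better contraction coefficient cannot give this improvement. For every fixed $M$, the model can remember one bit for $e^{\Omega(C)}$ rounds (Remark 10). Our proof instead bounds how many bits survive a round. Each noisy local step is a Hilbert–Schmidt operator whose norm is bounded independently of $d$. Composing these operators makes their singular values decay faster, which produces the root in (3). We then show that a Markov chain with few distinguishable states has a small generalization gap, with only logarithmic dependence on its mixing time. For the lower bound, the clients relay the state of a finite automaton through an error-correcting code.

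### 1.1 Related Works

The information-theoretic approach to generalization is due to Russo and Zou (2016) and Xu and Raginsky (2017). Yagli et al. (2020), Barnes et al. (2022), Sefidgaran et al. (2024), and Kavian et al. (2026) developed it for federated learning. Sun et al. (2024) studied heterogeneity through stability. To our knowledge, these works do not give a bound for (1) that is uniform in the dimension and the number of rounds and has a matching lower bound.

The closest result is (2). Lee et al. (2026) extended the contraction argument behind it to unbounded domains. Asoodeh and Diaz (2023) used contraction for non-convex privacy analysis, and Daeijavad and Asoodeh (2026) obtained exponentially sharp mixing bounds for a single projected chain. These works quantify how quickly a chain forgets, which does not determine the optimal constant in our problem. The time-uniform bounds of Harel et al. (2025) avoid mixing but require a Gibbs-type stationary distribution.

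Several of our tools are borrowed:

- Bounding capacity by a mixture over a net follows Yang and Barron (1999).
- Lemma 3 adapts the permanent argument of Han and Niles-Weed (2024) to a mismatched reference distribution. They also bound the capacity of noisy permutation channels by metric entropy. Our new ingredient is the entropy estimate for a cascade (Lemma 4).
- Lemma 6 is a finite-time, general-state relative of O'Cinneide's (1993) perturbation bound for stationary distributions. Its proof draws on Tanaka's local-time argument and on the classical link between near-unimodular eigenvalues of stochastic matrices and roots of unity.
- Overfitting by a majority of weakly correlated features is familiar from adaptive data analysis (Blum and Hardt, 2015).

## 2 Preliminaries

### 2.1 Notations

The following assumption is in force throughout.

**Assumption 1 (Bounded Updates, Domain, and Loss).** The set $\mathcal W$ is compact and convex, with Euclidean diameter at most $D$. The functions $g$ and $\ell$ are measurable, with $\|g\|\le K$ and $0\le\ell\le1$. At most $H$ of the $\mu_l$ are distinct.

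Constants, including those in $\lesssim$, $O$, and $\Theta$, depend only on the positive parameters $D/\eta,K,M,b$. They never depend on $C,H,d,n,E$. Note that $C^{1/M}\le\kappa\le C$.

After translating and rescaling, we may assume $0\in\mathcal W$ and $\eta=1$. Then $\|U^l_j\|\le R:=D+K$. We write $\gamma$ for the standard Gaussian measure, $\varphi$ for its density, and $\mathrm D_2(P\|Q)=\log(1+\chi^2(P\|Q))$. This divergence dominates the KL divergence and satisfies data processing. We set $\operatorname{sign}0=1$.

### 2.2 Information-theoretic Generalization Bounds

**Lemma 1 (Xu and Raginsky, 2017).** If $F(w,S)$ is centered and $\sigma$-sub-Gaussian for every fixed $w$, then $|\mathbb EF(W,S)|\le\sqrt{2\sigma^2I(W;S)}$.

Together with Hoeffding's lemma, this gives

$$
|\overline{\mathsf{gen}}|\le\sqrt{\frac{I(W_T;S)}{2Cn}}. \tag{4}
$$

## 3 Properties of Averaged Additive Noise Channels

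In this section we view one round as a channel from $W_{t-1}$ to $W_t$ and bound its capacity.

Let $\Psi$ be a feature map into a separable Hilbert space with $\langle\Psi(u),\Psi(u')\rangle=e^{2\langle u,u'\rangle}$. A *bounded mixture* is a density $p(y)=\mathbb E\varphi(y-U)$ with $\|U\|\le R$. Its embedding $\mathsf m(p)=\mathbb E\Psi(U)$ has norm at most $e^{R^2}$. The first lemma compares divergence with distance between embeddings.

**Lemma 2.** Bounded mixtures satisfy $\chi^2(p\|p_0)\le e^{5R^2/2}\|\mathsf m(p)-\mathsf m(p_0)\|^2$.

*Proof.* See Appendix A.1. ∎

The server ignores the order of its inputs. The next lemma shows that the clients' distributions can then be controlled through their average.

**Lemma 3.** Let $p_0,p_1,\dots,p_C$ be bounded mixtures and let $\bar p=\frac1C\sum_{l\ge1}p_l$. Draw independently from $p_1,\dots,p_C$, permute the draws uniformly, and call the resulting law $\mathsf S$. Then

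$$
\mathrm D_2(\mathsf S\|p_0^{\otimes C})\lesssim1+C\chi^2(\bar p\|p_0).
$$

*Proof.* See Appendix A.2. ∎

Consider a round that starts at $w$ and uses data $\mathbf z$, consisting of one block from each client. Define

$$
\mathsf m(w,\mathbf z)=\frac1C\sum_l\mathbb E[\Psi(U^l_M)\mid w,\mathbf z],
\qquad
\bar{\mathsf m}(w)=\mathbb E\,\mathsf m(w,\mathbf Z),
$$

where $\mathbf Z$ is freshly sampled. The quantity $\kappa$ arises from covering the range of $\bar{\mathsf m}$.

**Lemma 4.** The set $\bar{\mathsf m}(\mathcal W)$ contains a net of radius $O(\sqrt{\kappa/C})$ and cardinality $e^{O(\kappa)}$.

*Proof.* For $M=1$, a single point suffices. Let $M\ge2$, and let $\beta_h$ be the fraction of clients with the $h$-th data distribution.

*Operator representation.* For such a client, $V_1,\dots,V_M$ is a Markov chain. Let $f_h(w)$ be the density of $V_1$ and $k_h(y,\cdot)$ the transition density, both relative to $\gamma$. Each is a mixture of functions $e^{\langle u,\cdot\rangle-\|u\|^2/2}$ with $\|u\|\le R$, so its $L^2(\gamma)$ norm is at most $e^{R^2/2}$. Hence the operators on $L^2(\gamma)$ given by

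$$
A_hf=\int f(y)k_h(y,\cdot)\,\gamma(dy),\qquad
B_hf=\int f(y)\,\mathbb E[\Psi(U_M)\mid V_{M-1}=y]\,\gamma(dy)
$$

have Hilbert–Schmidt norms at most $e^{R^2/2}$ and $e^{R^2}$, respectively. On the direct sum of copies of $L^2(\gamma)$, define

$$
\mathcal A\big((f_h)_h\big)=\sum_h\sqrt{\beta_h}\,B_hA_h^{M-2}f_h .
$$

Then $\bar{\mathsf m}(w)$ is the image under $\mathcal A$ of $(\sqrt{\beta_h}f_h(w))_h$, a vector of norm $O(1)$.

*Singular values.* Fix an integer $k\ge0$ and let $r=\lfloor k/H\rfloor$. Removing the top $r$ singular components of $A_h$ leaves an operator $A'_h$ with $\|A_h'\|^2\lesssim1/(r+1)$. Replace every $A_h$ by $A'_h$ to obtain $\mathcal A'$. Telescoping the powers gives

$$
\operatorname{rank}(\mathcal A-\mathcal A')\le H(M-2)r\le(M-2)k,
\qquad
\|\mathcal A'\|_{\rm HS}^2\lesssim(r+1)^{-(M-2)}.
$$

Removing $k$ more components shows that the singular values satisfy

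$$
s_{(M-1)k+1}(\mathcal A)^2\lesssim(k+1)^{-1}(r+1)^{-(M-2)}.
$$

Since $r+1\ge\max\{1,(k+1)/H\}$, it follows that

$$
s_j(\mathcal A)\lesssim\omega_j,\qquad\text{where }\ \omega_j^2=j^{-1}\min\{1,H/j\}^{M-2}.
$$

*Covering.* Now take $k=\lceil\kappa\rceil$. If $H\ge\sqrt C$, then $\omega_k^2\le1/\kappa=\kappa/C$. Otherwise $\omega_k^2\le H^{M-2}/\kappa^{M-1}=\kappa/C$.

In the singular basis, the coordinates of $\bar{\mathsf m}(w)$ beyond the $k$-th have total norm $O(\omega_k)$. The first $k$ lie in an ellipsoid with semi-axes $c\omega_1,\dots,c\omega_k$. By volume comparison, the number of balls of radius $c\omega_k$ needed to cover this ellipsoid is at most

$$
\prod_{j\le k}\frac{3\omega_j}{\omega_k}\le3^k\Big(\frac{k^k}{k!}\Big)^{(M-1)/2}=e^{O(k)}.
$$

Doubling the radius lets us move the centers into $\bar{\mathsf m}(\mathcal W)$. ∎

Let $P(w,\mathbf z;\cdot)$ be the output law of a round, and let $P(w,\cdot)=\mathbb EP(w,\mathbf Z;\cdot)$.

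**Proposition 5.** There is a probability measure $Q$ on $\mathcal W$ such that, for all $w$ and $\mathbf z$,

$$
\mathrm D_2(P(w,\cdot)\|Q)\lesssim\kappa,
\qquad
\mathrm D_2(P(w,\mathbf z;\cdot)\|Q)\lesssim\kappa+C\|\mathsf m(w,\mathbf z)-\bar{\mathsf m}(w)\|^2 .
$$

*Proof.* Each point of the net in Lemma 4 is the embedding of a bounded mixture $p^{(i)}$. Let $Q_i$ be the law obtained by projecting and averaging $C$ independent draws from $p^{(i)}$. Let $Q$ be the uniform mixture of the $Q_i$, so that $Q\ge e^{-O(\kappa)}Q_i$ for each $i$.

With either fresh or fixed data, the vectors $V^l_M$ are independent and have bounded-mixture densities. The average density has embedding $\bar{\mathsf m}(w)$ in the first case and $\mathsf m(w,\mathbf z)$ in the second. The output is a symmetric function of these vectors. Choose the net point nearest to $\bar{\mathsf m}(w)$, and apply data processing, Lemma 3, and Lemma 2. ∎

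## 4 Generalization Bounds for Federated Averaging

A capacity bound ordinarily gives a rate of $n^{-1/2}$. To reach $1/n$, we must control the combined influence of all past rounds. The next lemma does so. Kernels act on bounded functions with the supremum norm.

**Lemma 6.** Let $P$ be a Markov kernel with $1+\chi^2(P(x,\cdot)\|Q)\le B$ for all $x$, where $B$ is an integer and $Q$ is a probability measure. Let $F$ be a signed kernel with $F1=0$ and $|F|(x,\cdot)\le P(x,\cdot)$. For an absolute constant $c$ and all $T\ge0$,

$$
\Big\|\sum_{t=0}^TP^tFP^{T-t}\Big\|\le cB^9\log^2(T+2).
$$

If any two rows of $P$ have total variation distance at most $1-\delta$, then $T+2$ can be replaced by $2/\delta$.

*Proof.* See Appendix B.1. ∎

We can now state the upper bounds.

**Theorem 7.** Under Assumption 1, the following hold in every dimension.

- **(a)** If $E=1$, then $|\mathsf{gen}_k|\le e^{O(\kappa)}/n$ for every client $k$.
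- **(b)** There is a constant $n_0$ such that, for $n\ge n_0$ and every $E$,
$$
I(W_T;S)\lesssim\kappa
\qquad\text{and}\qquad
|\overline{\mathsf{gen}}|\lesssim\sqrt{\frac{\kappa}{Cn}}.
$$

*Proof of (a).* With one epoch, $(W_t)$ is a Markov chain with kernel $P$. By Proposition 5, Lemma 6 applies with $B=e^{O(\kappa)}$. The last local step adds standard Gaussian noise to a joint vector of norm at most $R\sqrt C$, so we can take $\delta=2\bar\Phi(R\sqrt C)$. The bound in Lemma 6 is then $\Lambda=O(B^9C^2)=e^{O(\kappa)}$.

Fix one of the $Mb$ positions in a block of client $k$. Let $P_z$ be the round kernel when this position holds $z$, so that $P=\int P_z\,\mu_k(dz)$. Let $\nu$ be the law of $W_0$. The position's contribution to $n\,\mathsf{gen}_k$ is

$$
\sum_{t=1}^T\int\nu P^{t-1}(P-P_z)P^{T-t}\ell(\cdot,z)\;\mu_k(dz).
$$

The last two rounds contribute at most $2$ in absolute value. For the others, put

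$$
\sigma_z=\sum_{t=1}^{T-2}\nu P^{t-1}(P-P_z)P^{T-2-t}.
$$

Let $p$ and $p_2$ be the densities of $P$ and $P^2$ relative to $Q$. The remaining contribution has absolute value at most

$$
\iint\big|\sigma_z\big(p_2(\cdot,y)\big)\big|\;\mu_k(dz)\,Q(dy). \tag{5}
$$

By Cauchy–Schwarz, $p_2(x,y)\le p^*(y):=\sqrt B\,\|p(\cdot,y)\|_{L^2(Q)}$, and $\int p^*dQ\le B$.

Fix $y$, and let $s(z)$ be the sign of $\sigma_z(p_2(\cdot,y))$. The kernel $F=\frac12\int s(z)(P-P_z)\,\mu_k(dz)$ satisfies $F1=0$ and $|F|\le P$. Lemma 6 therefore bounds the inner integral in (5) by $2\Lambda p^*(y)$. Summing over positions gives

$$
n|\mathsf{gen}_k|\le Mb(2+2\Lambda B)=e^{O(\kappa)}.
$$

*Proof of (b).* Let $\mathbf Z_t$ be the data used in round $t$. Put $I_t=I(W_t;S)$ and $J_t=I(W_{t-1};\mathbf Z_t)\le I_{t-1}$.

For fixed $w$, the vector $\mathsf m(w,\mathbf Z_t)-\bar{\mathsf m}(w)$ is an average of $C$ independent, centered, bounded vectors. Its norm has mean $O(C^{-1/2})$ and bounded differences $O(1/C)$. McDiarmid's inequality gives a constant $c>0$ with

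$$
\mathbb E\exp\big(cC\|\mathsf m(w,\mathbf Z_t)-\bar{\mathsf m}(w)\|^2\big)\le2.
$$

By the Donsker–Varadhan inequality,

$$
C\,\mathbb E\|\mathsf m(W_{t-1},\mathbf Z_t)-\bar{\mathsf m}(W_{t-1})\|^2\lesssim1+J_t.
$$

Proposition 5 now gives a constant $c_*$ such that

$$
I_t\le\mathbb E\,\mathrm D_{\rm KL}\big(P(W_{t-1},\mathbf Z_t;\cdot)\|Q\big)\le c_*(\kappa+J_t). \tag{6}
$$

Let $u=\lceil2c_*\rceil$ and $n_0=Mbu$. Any $u$ consecutive rounds use disjoint, and hence independent, data. Data processing and the chain rule yield

$$
\sum_{t=s+1}^{s+u}J_t\le\sum_{t=s+1}^{s+u}I(W_s;\mathbf Z_t\mid\mathbf Z_{s+1},\dots,\mathbf Z_{t-1})\le I_s .
$$

If $I_s\le2c_*\kappa$, then some $t\in(s,s+u]$ has $J_t\le\kappa$, and so $I_t\le2c_*\kappa$ by (6). Since $I_0=0$, every round comes at most $u$ rounds after one with this property. Applying (6) at most $u$ more times, with $J_t\le I_{t-1}$, gives $I_T\lesssim\kappa$. Finally, apply (4). ∎

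The proof applies unchanged to any symmetric aggregation rule with values in $\mathcal W$. One construction matches both parts of the theorem.

**Theorem 8.** There are constants $c_0>0$ and $C_0$ with the following property. Let $C\ge C_0$ and $H\ge1$, let $n\le e^{c_0\kappa}$ be a positive multiple of $Mb$, and let $E\le c_0\kappa$ be odd. Then there is an instance satisfying Assumption 1 in which every client has

$$
\mathsf{gen}_k\ge c_0\sqrt{\frac{E}{Cn}} .
$$

The domain is a Euclidean ball of dimension at most $\kappa+1$, and $\ell$ is a 0–1 loss. The update $g$ can be taken to be the per-example clipped gradient of a $C^\infty$ surrogate loss.

*Proof.* See Appendix B.2. ∎

## 5 Applications

### 5.1 The Optimal Constant for One Epoch

Let $\Gamma$ be the supremum of $n|\mathsf{gen}_k|$ over all $n$, all dimensions, and all one-epoch instances satisfying Assumption 1.

**Corollary 9.** For all sufficiently large $C$, $\ \log\Gamma=\Theta(\kappa)$.

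*Proof.* The upper bound is Theorem 7(a). Theorem 8 with $E=1$ and the largest permitted $n$ gives $\Gamma\gtrsim e^{c_0\kappa/2}/\sqrt C$. Since $\log C=o(\kappa)$, the lower bound follows. ∎

This locates the number of collaborators that can destroy a client's fast rate. With identical clients, $C=o(\log^Mn)$ guarantees a gap of at most $n^{-1+o(1)}$. When $C$ is a large constant times $\log^Mn$, the gap can be $n^{-1/2-o(1)}$. With arbitrary heterogeneity, the corresponding scale is $\log^2n$ for every $M\ge2$.

**Remark 10.** Take $\mathcal W=[-D/2,D/2]$ and $g(w,z)=-K\operatorname{sign}w$. The argument for identity (10) in Appendix B.2 gives $\mathbb E[X_M\operatorname{sign}X_0\mid X_0]\ge c>0$, because every $|U_j|\ge K$. By Hoeffding's inequality, a round changes the sign of the global model with probability at most $e^{-c'C}$. The Dobrushin coefficient of $t$ rounds is therefore at least $1-2te^{-c'C}$. Summing even the exact Dobrushin coefficients gives $e^{\Omega(C)}$, for identical clients and every fixed $M$.

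### 5.2 Training with Data Reuse

**Corollary 11.** Let $C$ be sufficiently large and $n_0\le n\le e^{c_0\kappa}$. Taking suprema over dimensions, instances, and numbers of epochs,

$$
\sup I(W_T;S)=\Theta(\kappa),
\qquad
\sup\overline{\mathsf{gen}}=\Theta\Big(\sqrt{\frac{\kappa}{Cn}}\Big).
$$

*Proof.* The upper bounds are Theorem 7(b). Theorem 8 with the largest permitted $E$ gives the lower bound on the gap. Inequality (4) turns it into the lower bound on information. ∎

## 6 Conclusion

The quantity $\kappa$ determines both the optimal exponent in the one-epoch bound and the worst-case gap under data reuse. For identical clients, each additional local step lowers the power of $C$ in $\kappa$. Under unrestricted heterogeneity, this improvement stops after the second step.

These are worst-case scaling laws in $C$ and $H$. The constants depend heavily on $D/\eta,K,M,b$, and the surrogate loss in Theorem 8 has no smoothness bound uniform in $C$. The lower bound constrains any result that covers arbitrary participation schedules, as that of Wang et al. does. The upper bounds are proved only for full participation.

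## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 2

Let $\pi$ and $\pi_0$ be the mixing laws, and let $v$ be the mean of $\pi_0$. Jensen's inequality gives $p_0(y)\ge e^{-R^2/2}\varphi(y-v)$, a standard step for Gaussian mixtures (see Wu and Yang, 2020). With $\sigma=\pi-\pi_0$, Gaussian integration gives

$$
\chi^2(p\|p_0)\le e^{R^2/2}\iint e^{k_-(u,u')}\,\sigma(du)\sigma(du'),
\qquad k_\pm(u,u')=\langle u\pm v,u'\pm v\rangle .
$$

The kernel $e^{k_-}(e^{k_+}-1)$ is positive semidefinite by the Schur product theorem. We may therefore replace $e^{k_-}$ by $e^{k_-+k_+}=e^{2\|v\|^2}e^{2\langle u,u'\rangle}$. Since $\|v\|\le R$, the result follows. ∎

### A.2 Proof of Lemma 3

Let $G_{kl}=\int p_kp_l/p_0$ for $1\le k,l\le C$, and let $\epsilon^2=\chi^2(\bar p\|p_0)$. Expanding the square of the density of $\mathsf S$ gives

$$
\exp\mathrm D_2(\mathsf S\|p_0^{\otimes C})=\operatorname{per}(G)/C!.
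$$

By Lemma 2 and Cauchy–Schwarz, $G_{kl}\le c_2$ for a constant $c_2$. Cauchy–Schwarz and joint concavity of the Hellinger affinity give $G_{kl}\ge(\int\sqrt{p_kp_l})^2\ge c_1:=e^{-R^2}$.

If $\sqrt{c_2}\,\epsilon>c_1/2$, the bound $\operatorname{per}(G)/C!\le c_2^C$ suffices. Assume from now on that $\sqrt{c_2}\,\epsilon\le c_1/2$.

Let $\lambda_1\ge\dots\ge\lambda_C\ge0$ be the eigenvalues of $G/C$. The $k$-th row sum of $G/C$ is $1+\int(p_k-p_0)(\bar p-p_0)/p_0$, which is within $\sqrt{c_2}\,\epsilon$ of $1$. So the symmetric nonnegative matrix $(G-c_1\mathbf 1\mathbf 1^\top)/C$ has norm at most $1-c_1/2$. The quadratic form of $G/C$ on $\mathbf 1^\perp$ obeys the same bound, and hence $\lambda_2\le1-c_1/2$.

At $e=\mathbf 1/\sqrt C$ the form equals $1+\epsilon^2$, so $\lambda_1\ge1$. At a unit vector $se+y$ with $y\perp e$, it is at most

$$
1+\epsilon^2+2\sqrt{c_2}\,\epsilon\|y\|-\tfrac{c_1}2\|y\|^2\le1+(1+2c_2/c_1)\epsilon^2 .
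$$

Thus $\lambda_1\le1+O(\epsilon^2)$.

Let $\xi$ be a circular complex Gaussian vector with covariance $G$. Then $\|\xi\|^2/C$ is a combination of independent standard exponential variables with weights $\lambda_i$. Wick's formula and the AM–GM inequality give

$$
\frac{\operatorname{per}G}{C!}
=\frac{\mathbb E\prod_l|\xi_l|^2}{C!}
\le\frac{\mathbb E(\|\xi\|^2/C)^C}{C!}
=\sum_{k_1+\dots+k_C=C}\prod_i\lambda_i^{k_i}
\le\lambda_1^C\prod_{i\ge2}\frac1{1-\lambda_i}.
$$

Since $\sum_i\lambda_i\le c_2$, the last product is at most $e^{2c_2/c_1}$. Taking logarithms completes the proof. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 6

Constants in this proof are absolute. Cauchy–Schwarz gives $P^k(x,A)\le\sqrt{BQ(A)}$ for $k\ge1$. This has the following consequence.

> **(Packing)** There are at most $4B$ disjoint sets that each have probability at least $1/2$ under some $P^k(x,\cdot)$ with $k\ge1$.

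Put $J=4B+1$, $\rho=1-1/(T+2)$, $\lambda=e^{2\pi i\theta}$, $z=\rho\lambda$, and $\mathcal R(z)=(I-zP)^{-1}$. Define

$$
\phi=\min_{1\le r\le J}\operatorname{dist}(r\theta,\mathbb Z),
\qquad
\Delta=\max\{\phi,1-\rho\},
$$

and let $r$ attain the minimum. By Dirichlet's approximation theorem, $\phi\le1/J$.

**Step 1: the resolvent.** We claim that

$$
\|\mathcal R(z)\|\le12J^3/\Delta. \tag{7}
$$

Let $\|u\|=1$ and $\epsilon=\|u-zPu\|$. Then $\epsilon\ge1-\rho$, so it suffices to show $\epsilon\ge\phi/(12J^3)$ when $\phi>0$.

We have $\|u-\lambda Pu\|\le2\epsilon$, and hence $\|u-\lambda^kP^ku\|\le2k\epsilon$. After multiplying $u$ by a unimodular constant, choose $x$ with $u(x)$ real and at least $1-\epsilon$. For $k\ge1$,

$$
\int|u(y)-\lambda^{-k}|^2P^k(x,dy)\le2-2\operatorname{Re}\lambda^kP^ku(x)\le6k\epsilon .
$$

Let $s=\lfloor1/(J\phi)\rfloor$, so that $s\phi\in[1/(2J),1/J]$. The times $k_j=jsr$, for $1\le j\le J$, are at most $J/\phi$. The points $\lambda^{-k_j}$ are pairwise at least $2/J$ apart.

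If $\epsilon<\phi/(12J^3)$, Markov's inequality gives each set $\{|u-\lambda^{-k_j}|<1/J\}$ probability at least $1/2$ under $P^{k_j}(x,\cdot)$. These $J$ sets are disjoint, which contradicts (Packing). This proves (7).

**Step 2: accumulated fluctuations.** For bounded real $f$, let $v_f(x)=\int|f(y)-Pf(x)|\,P(x,dy)$. We claim that, for every integer $L\ge1$,

$$
\Big\|\sum_{t<L}P^tv_f\Big\|\lesssim B\log(2L)\,\big(r\|f\|+L\|P^rf-f\|\big). \tag{8}
$$

For $|a|\le\|f\|$, put $d_a=P|f-a|-|Pf-a|$, which takes values in $[0,2\|f\|]$. Jensen's inequality gives

$$
P^{r-1}d_a\le(P^r-I)|f-a|+\|P^rf-f\|.
$$

Apply $P^t$, sum over $t<L$, and telescope. Adding the first $r-1$ terms $P^td_a$ separately, we obtain

$$
\sum_{t<L}P^td_a\le4r\|f\|+L\|P^rf-f\|. \tag{9}
$$

Let $\mathcal X_\epsilon=\{\epsilon<v_f\le2\epsilon\}$, and let $\mathcal N_\epsilon$ be a maximal $\epsilon/4$-separated subset of $Pf(\mathcal X_\epsilon)$. For $x\in\mathcal X_\epsilon$, the set $\{|f-Pf(x)|\le4\epsilon\}$ has probability at least $1/2$ under $P(x,\cdot)$. Taking every 33rd point of $\mathcal N_\epsilon$ makes these sets disjoint. By (Packing), $|\mathcal N_\epsilon|\le132B$.

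Each $x\in\mathcal X_\epsilon$ has some $a\in\mathcal N_\epsilon$ within $\epsilon/4$ of $Pf(x)$. For this $a$,

$$
d_a(x)\ge v_f(x)-2|Pf(x)-a|\ge v_f(x)/2 .
$$

Hence $v_f\le\|f\|/L+2\sum_\epsilon\sum_{a\in\mathcal N_\epsilon}d_a$, where $\epsilon=2^{-j}\|f\|$ and $0\le j\le\lceil\log_2L\rceil$. Now (9) gives (8).

**Step 3: the perturbed resolvent.** Let $\|h\|\le1$, $u=\mathcal R(z)h$, and $L=\lceil1/\Delta\rceil\le T+2$. We have $u-z^rP^ru=\sum_{j<r}z^jP^jh$ and $|1-z^r|\lesssim J\Delta$. Together with (7), this gives $\|P^ru-u\|\lesssim J^4$.

The assumptions on $F$ imply $|Fu|\le v_{\operatorname{Re}u}+v_{\operatorname{Im}u}$. By (8),

$$
\Big\|\sum_{t<L}P^t|Fu|\Big\|\lesssim\frac{J^5\log(T+2)}{\Delta}.
$$

Let $z'=(1-\Delta)z$. Split the series for $\mathcal R(z')Fu$ into blocks of length $L$. Since $|z'|^L\le e^{-1}$, the same bound holds for $\|\mathcal R(z')Fu\|$. The identity $\mathcal R(z)=[I+(z-z')\mathcal R(z)P]\mathcal R(z')$ and (7) then give

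$$
\|\mathcal R(z)F\mathcal R(z)\|\lesssim\frac{J^8\log(T+2)}{\Delta}.
$$

**Step 4: extracting the coefficient.** The operator in the lemma is the coefficient of $z^T$ in $\mathcal R(z)F\mathcal R(z)$. We have $\rho^{-T}\le e$ and

$$
\int_0^1\frac{d\theta}{\Delta}
\le\sum_{r=1}^J\int_0^1\frac{d\theta}{\max\{\operatorname{dist}(r\theta,\mathbb Z),1-\rho\}}
\lesssim J\log(T+2).
$$

Cauchy's formula proves the first assertion.

For the second, $\|FP^s\|\le2(1-\delta)^s$. Let $T_1=\lceil\delta^{-2}\rceil$; only $T>T_1$ needs an argument. The terms with $T-t>T_1$ have total norm at most $2$. The others sum to $P^{T-T_1}\sum_{t\le T_1}P^tFP^{T_1-t}$, to which the first assertion applies. ∎

### B.2 Proof of Theorem 8

We take $c_0$ small and then $C_0$ large.

**Geometry and data.** Let $H'=1$ if $M=1$, and $H'=\min\{H,\lfloor\sqrt C\rfloor\}$ otherwise. Put

$$
m=\lfloor(C/H'^2)^{1/M}\rfloor,\qquad d=H'm.
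$$

Then $\kappa/4\le d\le\kappa$ and $H'm^{M/2}\le\sqrt C$.

Let $\mathcal W$ be the centered ball of radius $r=D/2$ in $\mathbb R^{d+1}$, with coordinates $0,\dots,d$. Put $\alpha=\min\{K,r\}/4$. Partition $\{1,\dots,d\}$ into sets $\mathcal I_1,\dots,\mathcal I_{H'}$ of size $m$. Define $a^h\in\mathbb R^{d+1}$ by $a^h_0=\alpha$, $a^h_i=\alpha/\sqrt m$ for $i\in\mathcal I_h$, and $a_i^h=0$ otherwise.

Divide the clients into $H'$ groups, each of size at least $C/(2H')$. A data point of group $h$ is $(h,\zeta)$, with $\zeta$ uniform on $\{\pm1\}^E$.

**The automaton.** Consider an automaton that receives one sign $Y_t$ per round. It stores the round number, the sum of the signs received in the current epoch, and a vector $s\in\{\pm1\}^E$. At the end of epoch $e$, it sets $s_e$ to the sign of the sum and resets the sum.

Write $\sigma_t=\tau(\sigma_{t-1},Y_t)$ for its state, and $e(\sigma)\in\{1,\dots,E\}$ for the epoch of the round that follows state $\sigma$. Add a dummy state $\sigma_{-1}$ that always moves to $\sigma_0$. Define any unused values of $\tau$ and $e$ arbitrarily.

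There are at most $(T+2)(2T_0+1)2^E\le e^{O(c_0d)}$ states. By the Gilbert–Varshamov bound, we can assign them codewords $x(\sigma)\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. With a fixed rule for ties, let

$$
\mathsf{dec}(w)=\arg\max_\sigma\sum_{i\ge1}w_ix_i(\sigma),
\qquad
\mathsf{st}(w)=\tau(\mathsf{dec}(w),\operatorname{sign}w_0).
$$

**The instance.** Write $\odot$ for the coordinatewise product. With $\sigma=\mathsf{st}(w)$ and $z=(h,\zeta)$, define

$$
-g(w,z)=\begin{cases}-w+a^h\odot(\zeta_{e(\sigma)},x(\sigma)),&\|w\|\le\alpha,\\ a^h\odot\operatorname{sign}(w),&\|w\|>\alpha,\end{cases}
\qquad
\ell(w,z)=\mathbb 1\{\langle s(\sigma),\zeta\rangle<0\}.
$$

Then $\|g\|\le(1+\sqrt2)\alpha\le K$. Since $E$ is odd, every population risk equals $1/2$. Initialize at

$$
W_0=\frac{\alpha}{2\sqrt{d+1}}\,(1,x(\sigma_{-1})).
$$

We first analyze an *ideal run*, driven by the same data and noise. In round $t$, a client of group $h$ uses

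$$
U_1=a^h\odot(\bar\zeta,x(\sigma_{t-1})),
\qquad
U_j=X_{j-1}+a^h\odot\operatorname{sign}(X_{j-1})\quad(j\ge2).
$$

Here $\bar\zeta$ is the average of the current epoch's feature over the round's first mini-batch. The automaton receives the sign $Y_t$ of coordinate $0$ of $W_t$. No feature of any data point is read twice, so the clients are independent given the past. Steps 1–3 condition on that past.

**Step 1: one client.** Given $U_1$, the magnitudes $|V_{j,i}|$ determine all $|U_{j,i}|$ and $|X_{j,i}|$. Put $\varepsilon_{j,i}=\operatorname{sign}(U_{j,i})\operatorname{sign}(V_{j,i})$. The joint density of $(V_1,\dots,V_M)$ is a function of the magnitudes times

$$
\prod_{j,i}\exp\big(|U_{j,i}||V_{j,i}|\,\varepsilon_{j,i}\big).
$$

Since $\operatorname{sign}U_{j,i}=\operatorname{sign}V_{j-1,i}$ for $j\ge2$, the array $\varepsilon$ is in bijection with the signs of the $V_{j,i}$. Its entries are therefore independent given the magnitudes, and

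$$
\mathbb E[\operatorname{sign}X_{M,i}\mid U_1,\text{magnitudes}]
=\operatorname{sign}(U_{1,i})\prod_{j=1}^M\tanh\big(|U_{j,i}||V_{j,i}|\big). \tag{10}
$$

By Gaussian concentration, $\sqrt d/2\le\|V_j\|\le2\sqrt d$ except with probability $e^{-\Omega(d)}$. We use two consequences.

First, let $v$ be a unit vector. The variable $\sqrt d\,|\langle X_M,v\rangle|$ is always at most $r\sqrt d$, and is at most $2r|\langle V_M,v\rangle|$ outside the exceptional event. Hence, for a constant $c>0$,

$$
\mathbb E\exp\big(cd\langle X_M,v\rangle^2\big)\le3. \tag{11}
$$

Second, fix a constant $L>0$ and let

$$
\mathcal E_i(L)=\{|V_{j,i}|\ge L\text{ for all }j,\ \|V_M\|\le2\sqrt d\}.
$$

Given $U_1$, this event has probability at least $\bar\Phi(L)^M-e^{-\Omega(d)}\gtrsim1$. On it, $|X_{M,i}|\ge rL/(2\sqrt d)$.

**Step 2: the codeword survives.** Write $x=x(\sigma_{t-1})$ and take $i\ge1$. If $i\notin\mathcal I_h$, then (10) gives $\mathbb EX_{M,i}=0$. If $i\in\mathcal I_h$, every $|U_{j,i}|$ is at least $\alpha/\sqrt m$. Restricting to $\mathcal E_i(1)$ then gives $x_i\mathbb EX_{M,i}\gtrsim m^{-M/2}d^{-1/2}$. Averaging over clients,

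$$
x_i\,\mathbb EW_{t,i}\gtrsim\frac1{H'm^{M/2}\sqrt d}\ge\frac1{\sqrt{Cd}}.
$$

For another codeword $x'$, let $v$ be the unit vector along $(0,x-x')$. The code distance gives $\mathbb E\langle W_t,v\rangle\gtrsim C^{-1/2}$. By (11) and independence, $\langle W_t,v\rangle$ is sub-Gaussian with variance proxy $O(1/(Cd))$. Therefore

$$
\Pr(\langle W_t,v\rangle\le0)\le e^{-c_1d},
$$

with $c_1>0$ independent of $c_0$. For small $c_0$, a union bound shows that $\sigma_{t-1}$ is the unique maximizer in $\mathsf{dec}(W_t)$, except with probability $e^{-\Omega(d)}$.

Inequality (11) also gives $\|\mathbb EW_t\|\lesssim d^{-1/2}$. A $1/2$-net of the unit sphere then gives $\Pr(\|W_t\|\ge\alpha)\le5^{d+1}e^{-\Omega(Cd)}$. Finally, all $X^l_j$ with $j\ge1$ have norm $r>\alpha$, except with probability $CMe^{-\Omega(d)}=e^{-\Omega(d)}$.

If none of these exceptional events occurs in any round, induction shows that the real and ideal runs coincide and that $\mathsf{st}(W_t)=\sigma_t$. The total failure probability is at most

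$$
Te^{-c_2d}, \tag{12}
$$

with $c_2>0$ independent of $c_0$.

**Step 3: the automaton sees each client's data.** Let $\xi_l=\sqrt d\,X^l_{M,0}$, so that $Y_t=\operatorname{sign}\sum_l\xi_l$. These variables are independent, symmetric, and atomless. By Step 1, $\mathbb E\xi_l^2\gtrsim1$ and $\mathbb E|\xi_l|^3\lesssim1$.

Fix a client $k$, and put $\psi(y)=\Pr(|\sum_{l\ne k}\xi_l|<y)$. The Berry–Esseen theorem gives $\psi(y)\ge(cy-c')/\sqrt C$ for $0\le y\le\sqrt C$. So $\psi(y_0)\ge C^{-1/2}$ for a constant $y_0$.

Given client $k$'s variables, $Y_t$ has mean $\operatorname{sign}(\xi_k)\psi(|\xi_k|)$. Let $\zeta_e$ be a feature read by client $k$ in this round. Exchangeability within the mini-batch and (10) give

$$
\lambda_k:=\mathbb E[\zeta_eY_t]
=\mathbb E\Big[|\bar\zeta|\,\psi(|\xi_k|)\prod_j\tanh\big(|U_{j,0}||V_{j,0}|\big)\Big]
\gtrsim C^{-1/2}. \tag{13}
$$

For the last inequality, restrict to $\{|\bar\zeta|=1\}\cap\mathcal E_0(2y_0/r)$. This event has probability bounded below by a constant, and on it every $|U_{j,0}|\ge\alpha$.

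**Step 4: the gap.** Flipping a coordinate of the codeword, together with that coordinate of every noise vector, leaves coordinate $0$ of all iterates unchanged. Thus the joint conditional law of $Y_t$ and the features read in round $t$ does not depend on the past. These collections are therefore i.i.d. across the rounds of the ideal run. By symmetry, $Y_t$ is a fair sign and $\mathbb E[\zeta_e\mid Y_t]=\lambda_kY_t$.

Fix a point $(h,\zeta)$ of client $k$ that lies in the first mini-batch of its block. The products $s_e\zeta_e$, for $1\le e\le E$, are i.i.d. signs. By (13) and Khintchine's inequality, their mean is

$$
\beta=\frac{\lambda_k}{T_0}\,\mathbb E\Big|\sum_{t\le T_0}Y_t\Big|\gtrsim\frac1{\sqrt{CT_0}}.
$$

The probability that their sum is positive equals $1/2$ at $\beta=0$. Its derivative in $\beta$ is

$$
\frac E2\binom{E-1}{(E-1)/2}\Big(\frac{1-\beta^2}{4}\Big)^{(E-1)/2},
$$

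so the probability is at least $\frac12+c\min\{1,\beta\sqrt E\}$.

Such points form a fraction $1/M$ of $S_k$. The remaining points are independent of the ideal run and have expected loss $1/2$ against its vector $s$. Since $E\le C$, the gap of this vector is $\gtrsim\sqrt{E/(Cn)}$.

The gap of the real run differs from this by at most (12). As $T\le En$, $n\le e^{c_0\kappa}$, and $\log C=o(\kappa)$, the difference is at most half of the lower bound for small $c_0$ and large $C_0$.

**Step 5: clipped gradients.** Divide $\{\|w\|<\alpha\}$ into the open cells on which the decoder has a fixed unique maximizer and $w_0$ has a fixed strict sign. Divide $\{\|w\|>\alpha\}$ by the open orthants. On each of these finitely many cells, $g(\cdot,z)$ is the gradient of a polynomial of degree at most two. Outside the failure event in (12), all iterates almost surely lie in the cells.

Multiply each polynomial by a smooth cutoff that is compactly supported in its cell and equals $1$ near a large compact subset of it. Sum the results to obtain a $C^\infty$ surrogate loss. Its gradient, clipped to norm $K$, equals $g$ on these compact subsets. As the subsets exhaust the cells, the additional probability that the run changes tends to zero. The lower bound persists after decreasing $c_0$. ∎
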